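\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\brho}{\bm{\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Singularity of Spearman's rank correlation matrices:\\ Exact asymptotics and an application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how often Spearman's rank correlation matrix of $p$ independent continuous variables, computed from $n$ observations, is singular. Uniformly in $2\le p\le n-1$, the probability is $(1+o(1))p(p-1)/n!$, which is asymptotically the probability that two variables have equal or reversed rankings. We also find the second term in the square case $p=n-1$. The closest earlier bounds were polynomial in $n$. As an application, we show that with high probability all principal submatrices of order less than $n$ remain invertible until $p$ reaches $n^2-(2+o(1))n^{3/2}\sqrt{\log n}$, and that the dimension at which this first fails has Gumbel fluctuations.
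\end{abstract}

\section{Introduction}
Likelihood ratio statistics, partial correlations and regression coefficients all require a correlation matrix to be invertible. For Pearson's matrix of data with a joint density, this holds almost surely whenever the dimension $p$ is smaller than the sample size $n$. Ranking makes the data discrete, and Spearman's matrix $\brho_n$ is singular with positive probability for every $p\ge2$.

The spectrum of $\brho_n$ has been studied in detail for independent variables when $p/n\to y$. \cite{BZ} obtained the Mar\v{c}enko--Pastur law, \cite{BLPZ} proved a central limit theorem (CLT) for traces of powers, and \cite{Bao} treated the largest eigenvalue. \cite{CW} extended the CLT to analytic functions and proposed a test based on $\log\det\brho_n$ for $y<1$. Their bound on the smallest eigenvalue shows that, for $y<1$, this statistic is infinite with probability $o(n^{-C})$ for every $C$. It does not identify that probability, and it does not apply as $p$ approaches $n$.

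Singularity of discrete matrices is a classical subject in random matrix theory, where one expects a repeated or vanishing row or column to be the dominant cause. For Bernoulli entries, \cite{Kom} showed that the singularity probability tends to zero. Exponential bounds were given by \cite{KKS}, \cite{TV} and \cite{BVW}, and \cite{Tik} found the correct exponential rate. \cite{JSS} obtained exact asymptotics for fixed finitely supported laws that are not uniform, and \cite{HSW} recently did so for uniform signs. For independent entries uniform on $\{-k,\dots,k\}$ with $k$ growing, \cite{KL} proved the bound $k^{-cn}$.

Less is known when the rows are random permutations of a fixed vector. For a balanced $0/1$ vector, see \cite{Ngu}, \cite{Tran} and \cite{JSS}. For more general vectors, the closest result that we know of is due to \cite{DNPTV}, who bound the singularity probability of the uncentred square matrix by $n^{-C}$. \cite{Jia} solved a different problem, on linear dependence among about $n^2$ permutation matrices.

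Spearman's matrix has both dependent entries and a growing alphabet, and its singularity probability is of order $p^2/n!$. An error term $e^{-Cn}$, or even $n^{-0.99n}$, is therefore too large. The paper makes three contributions.
\begin{enumerate}
\item We find the singularity probability of $\brho_n$ for all $p\le n-1$, with an error $e^{-cn}n^{-n}$. This confirms the expected dominant cause and identifies a second one, which is particular to ranks.
\item For $p>n$, we find the dimension at which some principal submatrix of order $n-1$ first becomes singular, together with its limiting distribution.
\item We give an arithmetic method in which kernel vectors are examined modulo successive powers of $3$. It applies to the left kernel as well, although the columns of the rank matrix are dependent.
\end{enumerate}

Section 2 fixes the notation. Sections 3 and 4 state the main results and the application, and Section 5 discusses their scope. The proofs are in Section 6, and the Appendix contains the estimates for random permutations that they use.

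\section{Preliminary results}
Throughout, the data $\{X_{ij}: i\le n,\ j\le p\}$ are independent, and $X_{1j},\dots,X_{nj}$ have a common continuous law for each $j$. Let $r_{ij}$ be the rank of $X_{ij}$ among them, and put $x_j=(2r_{ij}-n-1)_{i\le n}$. Then $x_1,\dots,x_p$ are independent uniform orderings of
\[
\Gamma=\{2k-n-1:k\in[n]\},\qquad [n]=\{1,\dots,n\}.
\]
If $\R$ is the $p\times n$ matrix with rows $x_j$, then
\[
\brho_n=\frac{3}{n(n^2-1)}\R\R^\top,\qquad \R\mathbf 1_n=0.
\]
Thus $\brho_n$ is singular exactly when $x_1,\dots,x_p$ are linearly dependent, which is always the case for $p\ge n$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is always sufficiently large. We write $\ell=\log n$ and $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and $\|t\|$ is the distance from $t\in\mR$ to $\mZ$. The standard basis vectors are $e_i$. An integer vector is \emph{primitive} if its coordinates have no common factor.

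A \emph{modulus} is a power of $3$, possibly $1$, and a \emph{unit} is an integer or residue prime to $3$. Let $K,q_0,q_2,q_3$ be the least moduli with
\[
K\ge\sqrt\ell,\qquad q_0\ge4n,\qquad q_2\ge n\ell,\qquad q_3\ge n^{0.76n},
\]
and set
\[
q_1=Kq_0,\qquad H=n^{0.75n+1},\qquad m=2\lceil\ell^4\rceil,\qquad s=2\lceil\sqrt n\rceil .
\]
Note that $q_0<q_1\le 36n\sqrt\ell<q_2$.

We use three standard facts about lattices.
\begin{itemize}
\item For a rational subspace $V\subset\mR^d$, the lattices $V\cap\mZ^d$ and $V^\perp\cap\mZ^d$ have the same covolume \citep{Sch}.
\item A lattice of rank $k$ and covolume $\Delta$ contains a nonzero vector of length at most $\sqrt k\,\Delta^{1/k}$ (Minkowski's theorem).
\item For an integer matrix of rank $r$, the order of the torsion subgroup of its cokernel divides every minor of order $r$.
\end{itemize}
Classifying singular integer matrices by their kernel lattices goes back at least to \cite{Kat}. We need the following form of this idea.

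\begin{lem}\label{lem:height}
Let $p=n-1$ and $\det\brho_n=0$. Then there is a primitive $v\in\mZ^n$ with $v_n=0$, $\|v\|_\infty\le H$ and $\R v=0$, or a primitive $u\in\mZ^p$ with $\|u\|_\infty\le H$ and $u^\top\R=0$.
\end{lem}
\begin{proof}
Delete the last column of $\R$ to obtain a square matrix $\R_0$ with the same left kernel. Its rank $r$ satisfies $1\le r<p$. Let the columns of $P_1$ and $P_2$ be bases of the integer points in its column space and row space, and let $\Delta_1,\Delta_2$ be the covolumes. Both matrices have integer left inverses, so $\R_0=P_1GP_2^\top$ with $G$ integer and nonsingular. The product of the nonzero singular values of $\R_0$ is $|\det G|\Delta_1\Delta_2$. Hence
\[
\Delta_1\Delta_2\le(\|\R_0\|_F^2/r)^{r/2}\le(n^4/r)^{r/2}\le n^{3n/2}.
\]
One of the two integer kernels therefore has covolume at most $n^{3n/4}$, and Minkowski's theorem gives the required vector.
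\end{proof}

\section{Main result}
\subsection{The singularity probability}
Say that observations $i\le k$ are \emph{complementary} in variable $j$ if $r_{ij}+r_{kj}=n+1$. For $i=k$, this means that $X_{ij}$ has the middle rank. Define
\begin{align*}
\cA&=\{x_j=\pm x_{j'}\text{ for some }j<j'\},\\
\cB&=\{\text{some pair }i\le k\text{ is complementary in every variable}\}.
\end{align*}
The event $\cA$ always forces singularity. When $p=n-1$, so does $\cB$, because it confines the rows of $\R$ to a space of dimension $n-2$. Put
\[
\gamma_n=\binom n2(n-1)^{-(n-1)}\quad(n\text{ even}),\qquad
\gamma_n=\binom{n+1}2n^{-(n-1)}\quad(n\text{ odd}).
\]

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that, uniformly in $2\le p\le n-1$,
\begin{equation}\label{eq:main}
P(\det\brho_n=0)=\frac{p(p-1)}{n!}+\gamma_n\,I(p=n-1)+O(e^{-cn}n^{-n}).
\end{equation}
\end{thm}

\begin{remark}
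Up to the error term, the two terms of \eqref{eq:main} are the probabilities of $\cA$ and, for $p=n-1$, of $\cB$. Their ratio in the square case is of order $n^{3/2}e^{-n}$. For every $p\le n-1$, given that $\log\det\brho_n=-\infty$, some off-diagonal entry of $\brho_n$ equals $\pm1$ with probability $1-O(n^{3/2}e^{-n})$.
\end{remark}

\begin{remark}
For independent and identically distributed entries, rows and columns contribute equally to singularity. Here a row takes only $n!\approx e^{-n}n^n$ values, so coincidences between rows dominate. Two columns can never be equal, but they can be opposite, and this produces $\gamma_n$.
\end{remark}

\subsection{Sparse relations}
A vector of residues modulo $q_1$ is called \emph{sparse} if it has at most $n^{0.6}$ nonzero coordinates and at least one of them is a unit. In any dimension up to $n^2$ there are $e^{o(n)}$ sparse vectors. Define
\begin{align*}
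\cS_R&=\{\R v\equiv0 \bmod q_1\text{ for some sparse }v\},\\
\cS_L&=\{u^\top\R\equiv0\bmod q_1\text{ for some sparse }u\}.
\end{align*}

\begin{thm}\label{thm:structure}
For $p=n-1$,
\[
P\big(\{\det\brho_n=0\}\setminus(\cS_L\cup\cS_R)\big)\le\Big(\frac{C}{n\sqrt{\log n}}\Big)^n .
\]
\end{thm}

For every fixed $M$, this bound is eventually smaller than $e^{-Mn}n^{-n}$. The application below depends on that extra precision.

\section{Application}
When $p>n$, partial rank correlations and regressions on ranks are computed from principal submatrices of $\brho_n$. The variables are often selected using the data, so one wants all submatrices of order less than $n$ to be invertible at once. For Pearson's matrix of data with a joint density, this holds almost surely for every $p$. For Spearman's matrix it holds only up to a critical dimension.

Fix $n$ and add independent variables one at a time. Let $\tau_n$ be the first $p$ for which $\brho_n$ has a singular principal submatrix of order $n-1$. For $p\ge n-1$, all principal submatrices of order less than $n$ are positive definite if and only if $p<\tau_n$. Let $\tau_n'$ be the first $p$ for which some pair of observations is complementary in $n-1$ of the variables.

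\begin{thm}\label{thm:app}
We have $\tau_n\le\tau_n'\le n^2$ and $P(\tau_n\ne\tau_n')\le e^{-cn}$. Moreover, for every $t\in\mR$,
\[
P\left(2\sqrt{\log n}\;\frac{n^2-\tau_n}{n^{3/2}}-4\log n+\frac12\log(32\pi\log n)\le t\right)\to\exp(-e^{-t}).
\]
\end{thm}

Thus, with probability at least $1-e^{-cn}$, counting complementary ranks for each pair of observations decides whether all $\binom p{n-1}$ submatrices are invertible.

\section{Discussion}
The results describe the invertibility of $\brho_n$ under independence in three ranges.
\begin{itemize}
\item For $p\le n-2$, two equal or reversed rankings explain singularity up to an event of probability $e^{-cn}n^{-n}$.
\item For $p=n-1$, complementary observations give a second, exponentially smaller, contribution.
\item For $p$ near $n^2$, complementary observations are what first makes a submatrix of order $n-1$ singular.
\end{itemize}
The statements are asymptotic, and we have not optimized the constants. The proofs use the fact that Spearman's scores form an arithmetic progression. They do not cover normal scores, ties or dependent variables, and they give no distributional information on the smallest eigenvalue. The improved Spearman matrix studied by \cite{CW} is not a Gram matrix and would need a different argument.

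\section{Proof}
\subsection{Proof sketch}
We state four lemmas and deduce Theorems \ref{thm:main} and \ref{thm:structure} from them. The lemmas are proved in the following subsections.

By Lemma \ref{lem:height}, only kernel vectors of size at most $H$ need to be considered. We follow such a vector through the moduli from $q_2$ to $q_3$, and stop when its normalized probability of being annihilated first changes appreciably. A high moment shows that few vectors stop at any given modulus. Stopping at a threshold scale and then randomizing the vector is the idea of \cite{Tik}, and \cite{CJMS} used a moment computation for the same purpose. Counting bad vectors modulo a prime appears in \cite{FJLS}. With powers of a fixed prime, the passage from one scale to the next involves no rounding.

Let $W\subset\mZ^{n-1}$ be a lattice of rank $D\ge n/2$. Let $Y_i:W\to\mZ^{d_i}$, $i\le N$, be independent random homomorphisms with $d_i\ge1$ and $\sum_id_i=D$. For a modulus $q$, put
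\[
f_{i,q}(w)=q^{d_i}P(Y_iw\equiv0\bmod q).
\]
Stack $m$ independent copies of $Y_i$ into $Z_i=(Y_i^{(1)},\dots,Y_i^{(m)}):W\to\mZ^{md_i}$. Write its cokernel as $\mZ^{\kappa_i}\oplus T_i$ with $T_i$ finite. Let $\mathcal D_i$ be the event that there are $\theta_1,\dots,\theta_m\in\mZ^{d_i}$, each nonzero modulo $3$, such that
\[
\sum_{t=1}^m\theta_t\cdot Y_i^{(t)}w\equiv0\bmod q_2\qquad\text{for all }w\in W.
\]

\begin{lem}\label{lem:lift}
Suppose that for every $i$:
\begin{itemize}
\item[(C1)] $|T_i|\le e^n$ always;
\item[(C2)] $P(\kappa_i=k)\le n^{-0.9kn}$ for all $k\ge2$;
\item[(C3)] $P(\mathcal D_i)\le(3/q_2)^n$.
\end{itemize}
Let $G\subset W$ be a deterministic set of primitive vectors such that $\|w\|_\infty\le H$ and $f_{i,q_2}(w)\le\Lambda_i$ for all $w\in G$ and all $i$. Then
\[
P(\text{some }w\in G\text{ has }Y_iw=0\text{ for all }i)\le(C/q_2)^n\prod_{i=1}^N(\Lambda_i+1).
\]
\end{lem}

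For $p=n-1$, let $\mathcal K_R$ and $\mathcal K_L$ be the events that a vector $v$, respectively $u$, as in Lemma \ref{lem:height} exists.

\begin{lem}\label{lem:right}
$P(\mathcal K_R\setminus\cS_R)\le(C/(n\sqrt\ell))^n$.
\end{lem}

\begin{lem}\label{lem:left}
$P(\mathcal K_L\setminus(\cS_L\cup\mathcal K_R))\le(C/(n\sqrt\ell))^n$.
\end{lem}

\begin{lem}\label{lem:sparse}
(a) If $v$ is sparse and is not a unit multiple of any $e_i+e_k$, $i\le k$, then $P(x_1\cdot v\equiv0\bmod q_1)\le0.8/n$.

(b) If $u$ is sparse, the event $\{u^\top\R\equiv0\bmod q_1\}$ has probability at most $1/n!$, and its intersection with $\cA^c$ has probability at most $e^{-cn}n^{-n}$.
\end{lem}

Theorem \ref{thm:structure} follows at once from Lemmas \ref{lem:height}, \ref{lem:right} and \ref{lem:left}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $p=n-1$. Since $q_1>2n$, the congruence $\R(e_i+e_k)\equiv0 \bmod q_1$ implies $\cB$. Theorem \ref{thm:structure}, Lemma \ref{lem:sparse} and a union bound over the sparse vectors give
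\begin{equation}\label{eq:rest}
P\big(\{\det\brho_n=0\}\setminus(\cA\cup\cB)\big)\le e^{-cn}n^{-n}.
\end{equation}
For any $p$, the events $\{x_j=\pm x_{j'}\}$ have probability $2/n!$ and are pairwise independent. Hence $P(\cA)=p(p-1)/n!+O(p^4/n!^2)$.

In one variable, a given pair $i<k$ is complementary with probability $1/(n-1)$ if $n$ is even, and a pair $i=k$ never is. If $n$ is odd, every pair $i\le k$ is complementary with probability $1/n$. Two distinct pairs are both complementary with probability at most $2/n^2$. Therefore, for $p=n-1$,
\[
P(\cB)=\gamma_n+O\big(n^4(2/n^2)^{n-1}\big),\qquad P(\cA\cap\cB)\le \frac{n^4}{n!\,(n-1)^{n-2}}.
\]
Together with \eqref{eq:rest}, this proves \eqref{eq:main} for $p=n-1$.

Now let $p\le n-2$, and suppose that $x_1,\dots,x_p$ are dependent and $\cA$ fails. Append independent rows until there are $n-1$. They create $\cA$ with probability at most $n^2/n!$. For $\cB$ to hold, $x_{p+1}$ must share one of the $\lceil n/2\rceil$ complementary pairs of $x_1$, which has probability at most $\lceil n/2\rceil/(n-1)\le0.6$. The enlarged matrix thus lies in the event of \eqref{eq:rest} with conditional probability at least $1/3$. Hence $P(\{\det\brho_n=0\}\setminus\cA)\le3e^{-cn}n^{-n}$.
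\end{proof}

\subsection{Proof of Lemma \ref{lem:lift}}
\textbf{Step 1. A moment bound.}
For a modulus $q$ with $q_2<q\le q_3$, Fourier inversion gives
\[
g_{i,q}(w):=f_{i,q}(w)-f_{i,q/3}(w)=\sum_{\substack{\theta\in(\mZ/q)^{d_i}\\ \theta\not\equiv0\bmod3}}\E\,\mathrm e(\theta\cdot Y_iw/q).
\]
Expand the $m$-th power and average over $w\in W/qW$. The result is the expected number of tuples $(\theta_1,\dots,\theta_m)$ modulo $q$, with each $\theta_t$ nonzero modulo $3$, that annihilate the image of $Z_i$ modulo $q$. There are none outside $\mathcal D_i$, because $q_2$ divides $q$. Each tuple defines a different homomorphism from the cokernel to $\mZ/q$, so there are never more than $q^{\kappa_i}|T_i|$. By (C1)--(C3), the average of $g_{i,q}^m$ is at most
\[
e^n\Big(q(3/q_2)^n+\sum_{k\ge2}(qn^{-0.9n})^k\Big)
\le e^nq\big((3/q_2)^n+2q_3n^{-1.8n}\big)\le q(9/q_2)^n .
\]
Call $w$ \emph{bad at $q$} if $|g_{i,q}(w)|>n^{-2}$ for some $i$. Since $m$ is even and $N\le n$, the number of bad classes in $W/qW$ is at most
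\begin{equation}\label{eq:bad}
n^{2m+1}q^{D+1}(9/q_2)^n.
\end{equation}

\textbf{Step 2. Vectors that become bad.}
Put $\Pi=\prod_i(\Lambda_i+1)$. Let $G_q$ be the set of classes in $W/qW$ that are nonzero modulo $3W$, are bad at $q$, and satisfy $f_{i,q/3}\le\Lambda_i+1$ for all $i$. There are fewer than $n^2$ moduli up to $q_3$. Hence, if $w\in G$ is first bad at $q$, its class belongs to $G_q$.

For a class $w\in G_q$, independence gives
\[
P(Y_iw\equiv0\bmod q\text{ for all }i)\le\prod_i(3/q)^{d_i}f_{i,q/3}(w)\le(3/q)^D\Pi .
\]
The $2q/3$ units act freely on $G_q$ and leave this event unchanged. We take a union bound over one class from each orbit and over $q$. By \eqref{eq:bad}, these vectors contribute at most
\[
\sum_q\frac3{2q}\,n^{2m+1}q^{D+1}(9/q_2)^n(3/q)^D\Pi\le(28/q_2)^n\Pi .
\]

\textbf{Step 3. The remaining vectors.}
If $w\in G$ is never bad, then $f_{i,q_3}(w)\le\Lambda_i+1$ for all $i$. It is therefore annihilated by all the $Y_i$ with probability at most $q_3^{-D}\Pi$. Some $D$ coordinates determine an element of $W$, so $|G|\le(2H+1)^D$. These vectors contribute at most $(3H/q_3)^D\Pi\le q_2^{-n}\Pi$. \qed

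\subsection{Proof of Lemma \ref{lem:right}}
Identify $W=\mZ^{n-1}$ with $\{v\in\mZ^n:v_n=0\}$, and take $Y_jv=x_j\cdot v$ and $d_j=1$ for $j\le n-1$. We write $f_q$ for $f_{j,q}$.

\textbf{Step 1. The conditions of Lemma \ref{lem:lift}.}
The matrix of $Z_j$ consists of $m$ independent orderings of $\Gamma$ with the last coordinate deleted. Its minors are at most $(mn)^m$ in absolute value, which gives (C1).

If $\kappa_j=k$, then $k$ of its rows lie in the span of the other $m-k$. A subspace of dimension at most $m$ contains at most $n^m$ vectors with coordinates in $\Gamma$. Thus $P(\kappa_j=k)\le2^m(n^m/n!)^k$, which gives (C2).

Lemmas \ref{lem:spread} and \ref{lem:fourier}(b) give $P(\mathcal D_j)\le q_2^m\cdot2q_2^{-(n-1)}$, and (C3) follows.

\textbf{Step 2. The bound at modulus $q_2$.}
For a vector $\theta$ of residues, let $\omega(\theta)$ be its length minus the largest multiplicity of a value among its coordinates. A primitive $v$ with $v_n=0$ is nonconstant modulo $3$. If $\omega(v\bmod q_1)\le s$, subtracting a constant makes $v$ sparse, and $\R v=0$ then implies $\cS_R$. We may therefore take $G$ to be the set of primitive $v\in W$ with $\|v\|_\infty\le H$ and $\omega(v\bmod q_1)>s$.

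The number $\omega(v\bmod q)$ is nondecreasing in the modulus $q$. For $v\in G$, let $q<q_1$ be the largest modulus for which it is at most $s$. In the sum
\[
f_{q_2}(v)=\sum_{\xi\bmod q_2}\E\,\mathrm e(\xi v\cdot x_1/q_2),
\]
the terms whose $\xi$ has additive order at most $q$ add up to $f_q(v)$. Every other term has $\omega(\xi v\bmod q_2)>s$, so their total is $o(1)$ by Lemma \ref{lem:fourier}(a).

If $q=1$, then $f_q(v)=1$. Otherwise, after a constant is subtracted, $v\bmod q$ has at most $s$ nonzero coordinates, one of which is a unit. Condition on $x_1$ at the other coordinates of this support. Each residue class modulo $q$ contains at most $\lceil n/q\rceil$ elements of $\Gamma$, so
\[
f_q(v)\le q\lceil n/q\rceil/(n-s)\le C\sqrt\ell.
\]
Lemma \ref{lem:lift} with $\Lambda_j=C\sqrt\ell$ now gives the bound $(C\sqrt\ell/q_2)^n$. \qed

\subsection{Proof of Lemma \ref{lem:left}}
\textbf{Step 1. Independent blocks of observations.}
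Split $[n]$ into $N=\lfloor n^{0.03}\rfloor$ consecutive blocks $I_1,\dots,I_N$ whose sizes $b_i$ differ by at most one. Then $b_i\sim n^{0.97}$. Let $A_{ji}$ be the set of values of $x_j$ on $I_i$. Given all these sets, the restrictions of the rows to the blocks are independent uniform orderings.

Call row $j$ \emph{regular} if every $A_{ji}$ is spread, as defined in the Appendix. By Lemma \ref{lem:spread}, the probability of more than $\sqrt n$ irregular rows is at most $(nNe^{-n^{0.9}})^{\sqrt n}\le n^{-2n}$.

Let $U$ be the $(N-1)\times p$ matrix of block sums $U_{ij}=\sum_{a\in A_{ji}}a$, $i<N$. If its rows are dependent, Cramer's rule gives an integer relation among them with coefficients at most $(Nn^2)^N\le H$. This relation is a right kernel vector of $\R$ that is constant on blocks and zero on $I_N$, so $\mathcal K_R$ holds. It therefore suffices to work on the event $\mathcal E$ that $U$ has rank $N-1$ and at most $\sqrt n$ rows are irregular.

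On $\mathcal E$, the lattice $W=\{u\in\mZ^p:Uu=0\}$ contains the integer left kernel of $\R$. Its rank is
\[
n-N=\sum_i(b_i-1).
\]
Let $Y_iu$ consist of the coordinates of $u^\top\R$ in $I_i$ other than the last. Thus $d_i=b_i-1$.

\textbf{Step 2. The bound at modulus $q_2$.}
For primitive $u$, let $q$ be the least modulus such that at least $s$ coordinates of $u$ equal $q$ times a unit. If there is no such $q<q_1$, then $u\bmod q_1$ has at most $s\log_3q_1\le n^{0.6}$ nonzero coordinates, and $u^\top\R=0$ implies $\cS_L$. Otherwise call $(q,u\bmod q)$ the \emph{type} of $u$. The support $J$ of $u\bmod q$ has at most $n^{0.6}$ elements, so there are $e^{o(n)}$ types.

Fix a type. A kernel vector of this type can exist only on the event
\[
\mathcal E_0=\Big\{\sum_{j\in J}u_jx_j\equiv0\bmod q\Big\}.
\]
If $q>1$, some $u_j$ with $j\in J$ is a unit, and on $\mathcal E_0$ the other rows determine $x_j$ modulo $q$. Hence
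\begin{equation}\label{eq:E0}
P(\mathcal E_0)\le\lceil n/q\rceil^n/n!\le(C\sqrt\ell/q)^n.
\end{equation}
This bound is trivial for $q=1$.

From now on, condition on the $\sigma$-field $\cG$ generated by all the sets $A_{ji}$ and by the rows $x_j$, $j\in J$. It determines $\mathcal E$, $\mathcal E_0$ and $W$, and the maps $Y_i$ are conditionally independent. Assume that $\mathcal E$ holds.

Let $G$ be the set of primitive $u\in W$ of the given type with $\|u\|_\infty\le H$. For $u\in G$, at least $\sqrt n$ regular rows have $u_j$ equal to $q$ times a unit, and these rows lie outside $J$. Fix all other rows. The congruence $Y_iu\equiv0\bmod q_2$ is then either impossible or prescribes, modulo $q_2/q$, a combination of these rows with unit coefficients. Lemma \ref{lem:fourier}(b) gives
\begin{equation}\label{eq:Lambda}
f_{i,q_2}(u)\le\Lambda_i:=2q^{b_i-1},\qquad\prod_i(\Lambda_i+1)\le3^Nq^n.
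\end{equation}

\textbf{Step 3. The conditions of Lemma \ref{lem:lift}.}
Fix $i$ and write $b=b_i$. The map $Z_i$ is the restriction to $W$ of an $m(b-1)\times p$ matrix $Z$ with independent columns. For $j\notin J$, column $j$ consists of $m$ independent orderings of $A_{ji}$, each with its last entry deleted. Let $\widehat Z$ be $Z$ with the rows of $U$ appended. It has $L=m(b-1)+N-1\le n^{0.98}$ rows, and its rank is $L-\kappa_i$.

The map $z\mapsto(z,0)$ embeds the cokernel of $Z_i$ in that of $\widehat Z$, since $(z,0)=\widehat Zu$ forces $u\in W$. Thus $|T_i|\le(Ln^2)^L\le e^n$, which is (C1).

If $\kappa_i=k$, some $L-k$ columns of $\widehat Z$ span a subspace $V\subset\mR^L$ of codimension $k$ that contains all the columns. There are at most $n^L$ choices for their indices. Fix the indices and condition on these columns. If $V^\perp$ contains a nonzero vector of the form $(0,\alpha)$, the event is impossible, because $U$ has full row rank. Otherwise membership in $V$ imposes $k$ affine equations, with independent linear parts, on each remaining column of $Z$.

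Put these equations in block echelon form. For each $t\le m$ there are then $k_t$ equations that involve only the first $t$ orderings and are independent in the entries of the $t$-th, with $\sum_tk_t=k$. The deleted entry has coefficient zero, so the $b$ coefficient vectors of the $t$-th ordering affinely span $\mR^{k_t}$. Expose the orderings in turn and apply Lemma \ref{lem:subspace}. Each remaining column outside $J$ lies in $V$ with probability at most $b^{-0.95k}$. There are at least $0.99n$ such columns. Since $0.97\cdot0.95\cdot0.99>0.91$, we obtain (C2):
\[
P(\kappa_i=k)\le n^Lb^{-0.95\cdot0.99kn}\le n^{-0.9kn}.
\]

For (C3), fix $\theta=(\theta_1,\dots,\theta_m)$ modulo $q_2$. The lattice $W$ is a direct summand of $\mZ^p$ of corank $N-1$, so exactly $q_2^{N-1}$ vectors modulo $q_2$ annihilate it. The vector $\theta^\top Z$ must be one of them. Each $\theta_t$, extended by a final zero, is nonconstant modulo $3$. By Lemma \ref{lem:fourier}(c), for every regular $j\notin J$ the $j$-th coordinate of $\theta^\top Z$ takes a prescribed value with probability at most $2/q_2$. These coordinates are independent, so
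\[
P(\mathcal D_i)\le q_2^L(2/q_2)^{n-2n^{0.6}}\le(3/q_2)^n.
\]

\textbf{Step 4. Conclusion.}
Apply Lemma \ref{lem:lift} conditionally on $\cG$ and integrate over $\mathcal E\cap\mathcal E_0$. By \eqref{eq:E0} and \eqref{eq:Lambda}, each type contributes at most
\[
(C\sqrt\ell/q)^n\cdot3^Nq^n\cdot(C/q_2)^n\le\big(C/(n\sqrt\ell)\big)^n.
\]
Summing over the $e^{o(n)}$ types completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}
Congruences are modulo $q_1$ unless stated otherwise. By relabelling and multiplying by a unit, we may assume that $v_1=1$ in (a) and $u_1=1$ in (b).

\textbf{Step 1. Part (a).}
The congruence fixes the residue of $r_{11}+\sum_{i\ge2}v_ir_{i1}$. It is impossible when $v=e_1-e_k$. In every other case allowed in (a), either some $v_k$ differs from $0,\pm1$, or two coordinates other than the first belong to $\{\pm1\}$. Condition on the ranks at the rest of the support, leaving free the rank $r_{11}$ and the one or two ranks just singled out. By Lemma \ref{lem:interval}, the probability is at most $0.76n/(n-n^{0.6})^2$ in the first case and $0.76n^2/(n-n^{0.6})^3$ in the second. Both are less than $0.8/n$.

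\textbf{Step 2. Reduction of (b) to three rows.}
The other rows determine $x_1$, which gives the bound $1/n!$.

Suppose that at most one index $j\ne1$ has $u_j\not\equiv0\bmod q_0$. The relation then reduces to $x_1+u_jx_j\equiv0\bmod q_0$ for some $j\ne1$. Here $u_j\not\equiv0\bmod q_0$, because the entries of $x_1$ are distinct modulo $q_0$. All the residues $u_jk$, $k\in[n]$, must lie among $n$ consecutive residues modulo $q_0$. Lemma \ref{lem:interval}(a) forces $u_j\equiv\pm1\bmod q_0$, and then $\cA$ holds.

We may therefore assume that $u_2,u_3\not\equiv0\bmod q_0$. Their additive orders modulo $q_1$ exceed $K$. Thus the maps $k\mapsto u_2k$ and $k\mapsto u_3k$ on $[n]$ take each residue at most $\lceil n/K\rceil$ times. Label the two indices so that either $u_2\ne\pm1$ or both coefficients belong to $\{\pm1\}$. Condition on the rows $j\ge4$. The relation becomes
\begin{equation}\label{eq:three}
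r_{i1}+u_2r_{i2}\equiv z_i\quad(i\le n),\qquad z_i=z_i^0-u_3r_{i3},
\end{equation}
with fixed $z_i^0$.

Call $(k,k')\in[n]^2$ \emph{admissible for $i$} if $k+u_2k'\equiv z_i$, and let $na_i$ be the number of such pairs. Then $a_i\in[0,1]$ is a function of $r_{i3}$. By Lemma \ref{lem:interval}, its average over the $n$ values of $r_{i3}$ is at most $0.76$. For $i\le n/20$, its conditional mean given the earlier ranks is therefore at most $0.76/0.95=0.8$. For a small constant $\eta>0$, it follows that
\begin{equation}\label{eq:prod}
\E\prod_{i=1}^n(a_i+\eta)\le(1+\eta)^n(0.8+\eta)^{\lfloor n/20\rfloor}.
\end{equation}
Since $K\to\infty$, the probability that some residue occurs more than $\eta^2n/2$ times among the $z_i$ is at most
\[
q_12^n\big(2\lceil n/K\rceil/n\big)^{\eta^2n/2}\le e^{-2n}.
\]
This event depends only on $x_3$, so it contributes at most $e^{-2n}/n!\le e^{-n}n^{-n}$. Fix $x_3$ outside it.

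\textbf{Step 3. Counting the solutions.}
We use the entropy method of \cite{Rad} and \cite{LL}. Let $\Omega$ be the set of pairs of rankings that satisfy \eqref{eq:three}, and suppose it is nonempty. Choose a uniform element of $\Omega$ and, independently, uniform times $t_1,\dots,t_n\in[0,1]$. Reveal the pairs $(r_{i1},r_{i2})$ in decreasing order of $t_i$. Let $N_i$ count the pairs $(k,k')$ admissible for $i$ such that, when $i$ is reached, $k$ is unused in the first ranking and $k'$ is unused in the second. The chain rule for entropy gives $\log|\Omega|\le\sum_i\E\log N_i$.

Fix the solution and $i$. To an admissible pair $(k,k')$ attach the indices $h,h'$ with $r_{h1}=k$ and $r_{h'2}=k'$. One pair has $h'=i$, and at most $\lceil n/K\rceil$ have $h=i$. If $h=h'$, then $z_h\equiv z_i$, so at most $\eta^2n/2$ pairs are of this kind. Hence $i,h,h'$ are distinct for all but $\eta^2n$ admissible pairs. Given $t_i$, a pair with distinct indices is counted in $N_i$ with probability $t_i^2$. By Jensen's inequality,
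\[
\E\log N_i\le\int_0^1\log\big(n(\eta^2+a_it^2)\big)\,dt
\le\log\big(n(a_i+\eta)\big)+\int_0^1\log(t^2+\eta)\,dt .
\]
The last integral is at most $-2+4\sqrt\eta$. Using $n!\ge(n/e)^n$, we get
\[
|\Omega|/n!^2\le n^{-n}e^{4\sqrt\eta\,n}\prod_i(a_i+\eta).
\]
Average over $x_3$, apply \eqref{eq:prod}, and choose $\eta$ small enough. \qed

\subsection{Proof of Theorem \ref{thm:app}}
\textbf{Step 1. The two dimensions agree.}
Clearly $\tau_n\le\tau_n'$. Each variable has at least $n/2$ complementary pairs among the $n(n+1)/2$ possible ones. After $n^2$ variables, some pair has thus occurred at least $n^2/(n+1)>n-1$ times. Hence $\tau_n'\le n^2$.

Consider the following three events for the first $n^2$ variables.
\begin{itemize}
\item Some $n-1$ of them satisfy the event of Theorem \ref{thm:structure}. Since $\binom{n^2}{n-1}\le(Cn)^n$, this has probability at most $(C/\sqrt\ell)^n$.
\item They satisfy a sparse left relation. By Lemma \ref{lem:sparse}(b), this has probability at most $e^{o(n)}/n!$.
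\item Some $v$ as in Lemma \ref{lem:sparse}(a) has $x_j\cdot v\equiv0\bmod q_1$ for at least $n-1$ indices $j$. For each $v$ the number of such indices is binomial with mean at most $0.8n$. Chernoff's inequality and a union bound give probability at most $e^{-cn}$.
\end{itemize}
Outside these events, any $n-1$ linearly dependent rows share a complementary pair. Thus $\tau_n=\tau_n'$.

\textbf{Step 2. The limiting distribution.}
Set
\[
a=2\sqrt\ell+\frac{t-\frac12\log(32\pi\ell)}{2\sqrt\ell},\qquad\lambda=n^2-an^{3/2}.
\]
The standard normal tail satisfies $1-\Phi(a)\sim2e^{-t}/n^2$. Take a Poisson number of variables with mean $\lambda$, and let $M_\alpha$ count those in which the pair $\alpha$ is complementary. There are $(1+o(1))n^2/2$ pairs that can be complementary.

Fix $k$ distinct such pairs, with $k$ constant. Let $M_\alpha'$ count the variables in which $\alpha$ is the only complementary one among them. The $M_\alpha'$ are independent Poisson variables with means $n-a\sqrt n+O(1)$. The number of variables with two or more of these pairs complementary is Poisson with bounded mean. It exceeds $\ell$ with probability $o(n^{-2k})$. Hence
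\[
\prod_\alpha P(M_\alpha'\ge n-1)\le P(M_\alpha\ge n-1\text{ for all $k$ pairs})\le\prod_\alpha P(M_\alpha'\ge n-1-\ell)+o(n^{-2k}).
\]
Both thresholds lie $a+O(\ell/\sqrt n)$ standard deviations above the mean, and $a=o(n^{1/6})$. By Cram\'er's moderate deviation theorem, every factor is asymptotic to $1-\Phi(a)$. The $k$-th factorial moment of $\#\{\alpha:M_\alpha\ge n-1\}$ therefore tends to $e^{-kt}$. This count is asymptotically Poisson, and it vanishes with probability tending to $\exp(-e^{-t})$.

With probability tending to one, the number of variables is within $n^{1.1}=o(n^{3/2}/\sqrt\ell)$ of $\lambda$. Monotonicity in the number of variables and continuity of the limit in $t$ give $P(\tau_n'\ge\lambda)\to\exp(-e^{-t})$. With Step 1, this is the assertion. \qed

\appendix
\section{Auxiliary lemmas}
Put $\delta=1/(100\ell)$. A set $A\subset\Gamma$ is \emph{spread} if, for every $\xi\not\equiv0\bmod q_2$ and every closed arc of length $\delta$ in $\mR/\mZ$, at most $0.6|A|$ elements $a\in A$ have $\xi a/q_2$ in the arc. We shall use twice that
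\begin{equation}\label{eq:shift}
B\subset[n],\quad B\cap(B+h)=\emptyset\quad\Longrightarrow\quad|B|\le(n+h)/2 .
\end{equation}

\begin{lem}\label{lem:spread}
The set $\Gamma$ is spread. A uniform random subset of $\Gamma$ of size $b\ge n^{0.96}$ is spread with probability at least $1-e^{-n^{0.9}}$.
\end{lem}
\begin{proof}
Let $\alpha=2\xi/q_2$, so that $\|\alpha\|\ge1/q_2$. Put $h=\lfloor\delta/\|\alpha\|\rfloor+1\le0.03n+1$. Then $\|h\alpha\|>\delta$, so $a$ and $a+2h$ cannot both be mapped into the arc. By \eqref{eq:shift}, at most $0.52n$ elements of $\Gamma$ are mapped into it.

The inequality of \cite{Hoe} for sampling without replacement bounds by $\exp(-2(0.08)^2b)$ the probability that the proportion in the random subset exceeds $0.6$. It is enough to consider arcs starting at multiples of $1/q_2$. A union bound over at most $q_2^2$ choices finishes the proof.
\end{proof}

Recall that $\omega(\theta)$ is the length of $\theta$ minus the largest multiplicity of a value in $\theta$. Part (a) of the next lemma follows from the familiar device of switching values within disjoint pairs.

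\begin{lem}\label{lem:fourier}
Let $n^{0.96}\le b\le n$ and $k\ge\ell^4$. Let $y^{(1)},\dots,y^{(k)}$ be independent uniform orderings of spread sets of size $b$.

(a) For $\theta\in(\mZ/q_2)^b$, we have $|\E\,\mathrm e(\theta\cdot y^{(1)}/q_2)|\le\exp(-c\,\omega(\theta)/\ell^2)$.

(b) If $q$ divides $q_2$ and $u_1,\dots,u_k$ are units, the first $b-1$ coordinates of $\sum_tu_ty^{(t)}$ take any prescribed values modulo $q$ with probability at most $2q^{-(b-1)}$.

(c) If $\theta_1,\dots,\theta_k\in\mZ^b$ are each nonconstant modulo $3$, then $\sum_t\theta_t\cdot y^{(t)}$ takes any prescribed value modulo $q_2$ with probability at most $2/q_2$.
\end{lem}
\begin{proof}
(a) Write $y=y^{(1)}$. A maximal family of disjoint pairs $(i,i')$ with $\theta_i\ne\theta_{i'}$ has at least $\omega(\theta)/2$ members. Keep $\lceil\omega(\theta)/20\rceil$ of them. Averaging over the order of the two values in each pair bounds the Fourier coefficient by
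\[
\E\prod_{(i,i')}\big|\cos\big(\pi(\theta_i-\theta_{i'})(y_i-y_{i'})/q_2\big)\big|.
\]
Expose the values pair by pair. When $y_{i'}$ is exposed, at least $0.8b$ values remain. At most $0.6b$ of them give $\|(\theta_i-\theta_{i'})(y_i-y_{i'})/q_2\|\le\delta/2$. Each factor thus has conditional mean at most $1-c\delta^2$.

(b) Use Fourier inversion over $\xi\in(\mZ/q)^b$ with $\xi_b=0$. Only $\xi=0$ has $\omega(\xi)=0$, and at most $q(bq)^h\le n^{4h}$ frequencies have $\omega(\xi)=h\ge1$. Apply (a) to the vectors $(q_2/q)u_t\xi$. The nonzero Fourier coefficients have total modulus at most $\sum_{h\ge1}n^{4h}e^{-ch\ell^2}=o(1)$.

(c) For $\xi\not\equiv0\bmod q_2$, every $\xi\theta_t$ is nonconstant modulo $q_2$. By (a), the nonzero Fourier coefficients have total modulus at most $q_2e^{-c\ell^2}=o(1)$.
\end{proof}

\cite{Paw} bounded sharply the fraction of the orderings of distinct numbers that lie on a hyperplane through the origin. We need a bound in every codimension, and can afford a small loss in the exponent.

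\begin{lem}\label{lem:subspace}
There is an absolute constant $b_0$ with the following property. Let $y$ be a uniform ordering of $b\ge b_0$ distinct real numbers, and let $a_1,\dots,a_b$ affinely span $\mR^r$. Then
\[
\sup_zP\Big(\sum_{i=1}^ba_iy_i=z\Big)\le b^{-0.95r}.
\]
\end{lem}
\begin{proof}
Given the values outside an affine basis, the sum of the values on the basis is known. At most one of their $(r+1)!$ arrangements then gives $z$. This proves the lemma for $r\ge b^{0.96}$, so assume $1\le r<b^{0.96}$.

\textbf{Step 1. Passing to a well-populated subspace.}
Let $\lambda=b/(4\log b)$ and $\psi(k)=\lambda\sum_{i=1}^k1/i$. Choose a nonempty affine subspace $F$ that minimizes $\#\{i:a_i\notin F\}+\psi(\dim F)$, and put $k=\dim F$. Comparison with $\mR^r$ shows that at most $b/2$ indices have $a_i\notin F$. Comparison with an affine subspace $F'\subset F$ of codimension $d\ge1$ gives
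\begin{equation}\label{eq:flat}
\#\{i:a_i\in F\setminus F'\}\ge\psi(k)-\psi(k-d)\ge\lambda d/k.
\end{equation}
Since $\sum_iy_i$ is constant, we may translate the $a_i$ so that $0\in F$.

Projecting modulo $F$ gives $r-k$ independent equations in the values $y_i$ with $a_i\notin F$. They determine $r-k$ of these values from the rest. Exposing those values last shows that the equations hold with probability at most $(2/b)^{r-k}$. Condition on all $y_i$ with $a_i\notin F$, and let $I=\{i:a_i\in F\}$. It remains to show, for $k\ge1$, that every atom of $S(y)=\sum_{i\in I}a_iy_i$ has mass at most $b^{-0.95k}$.

\textbf{Step 2. A random rearrangement.}
By \eqref{eq:flat}, some $I_0\subset I$ indexes an affine basis of $F$. Fix also distinct $i_1,\dots,i_h\in I\setminus I_0$, where $h=\lceil0.99k\rceil$. Independently of $y$, choose $j_1,\dots,j_h$ in turn. The index $j_d$ is uniform among those in $I\setminus(I_0\cup\{i_1,\dots,i_h,j_1,\dots,j_{d-1}\})$ for which $a_{j_d}-a_{i_d}$ lies outside the span of the previous differences. The excluded affine subspace has codimension $k-d+1>0.01k$ in $F$. By \eqref{eq:flat}, there are always at least $\lambda/100-3k-1\ge\lambda/200$ choices.

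Swap the values at $i_d$ and $j_d$ for each $d$, and rearrange the values on $I_0$ by an independent uniform permutation $\sigma$. The new ordering is again uniform, and $S$ changes by
\[
\Delta=\sum_{i\in I_0}a_i(y_{\sigma(i)}-y_i)+\sum_{d=1}^h(a_{i_d}-a_{j_d})(y_{j_d}-y_{i_d}).
\]
Let $\Delta_1,\dots,\Delta_{50}$ come from independent rearrangements of the same $y$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
P(S=z)^{50}\le\E\big[P(\Delta=z-S(y)\mid y)^{50}\big]\le P(\Delta_1=\dots=\Delta_{50}).
\end{equation}

\textbf{Step 3. The collision probability.}
Reveal $y$ on $I_0\cup\{i_1,\dots,i_h\}$. In round $t$, reveal the indices $j_d$ of the $t$-th rearrangement, then its $\sigma$, and then the values $y_{j_d}$. Call an index \emph{fresh} if it was not used in an earlier round. Given the past, each $j_d$ fails to be fresh with probability at most $50k/(\lambda/200)=10^4k/\lambda$.

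Suppose that round $t\ge2$ has $f$ fresh indices. For $\Delta_t=\Delta_1$ to hold, $\sum_{i\in I_0}a_iy_{\sigma(i)}$ must lie in a known affine subspace of dimension $f$. By affine independence, the vector $(y_{\sigma(i)})_{i\in I_0}$ must then lie in a known affine subspace of dimension at most $f$. This allows at most $(k+1)^f$ permutations $\sigma$.

Given $\sigma$, the fresh values are determined, because their coefficient vectors are linearly independent. At least $b/3$ values are always unrevealed, so the required ones occur with probability at most $(3/b)^f$. Averaging successively over $j_h,\dots,j_1$, we find that the conditional probability of $\Delta_t=\Delta_1$ given the earlier rounds is at most
\[
\frac{\E\,(6k/b)^f}{(k+1)!}\le\frac1{(k+1)!}\Big(\frac{6k}b+\frac{10^4k}\lambda\Big)^h\le e^k\Big(\frac{C\log b}b\Big)^{0.99k}\le b^{-0.98k}.
\]
By \eqref{eq:jensen}, $P(S=z)\le b^{-0.98k\cdot49/50}\le b^{-0.95k}$.
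\end{proof}

\begin{lem}\label{lem:interval}
Let $q\ge4n$ be a modulus and let $I$ be a set of $n$ consecutive residues modulo $q$.

(a) If $u\not\equiv0,\pm1\bmod q$, at most $0.76n$ integers $k\in[n]$ have $uk\in I$.

(b) For each choice of signs, at most $0.76n^2$ pairs $(k,k')\in[n]^2$ have $\pm k\pm k'\in I$.
\end{lem}
\begin{proof}
(a) Represent $u$ with $2\le|u|<q/2$, and let $h=\lceil n/|u|\rceil\le\lceil n/2\rceil$. Then $n\le h|u|\le q/2$, so $uk$ and $u(k+h)$ cannot both belong to $I$. Apply \eqref{eq:shift}.

(b) The sum ranges over $2n-1$ consecutive integers, with multiplicities $1,2,\dots,n,\dots,2,1$. At most $n$ of these integers have their residue in $I$. The $n$ largest multiplicities add up to $3n^2/4+O(n)$.
\end{proof}

\end{document}
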